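# The Price of Universality in Off-Policy Risk Assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy risk assessment (OPRA) estimates the CDF of a target policy's return once and reads every risk off that estimate. We determine how much accuracy this costs compared with estimators built for one risk at a time. Let $\mathbf W$ be the vector of importance weights in the dataset, and let returns depend arbitrarily on the trajectory. For all dynamics, all pairs of policies and all sample sizes, the best achievable worst-case error ratio over monotone risk functionals is, up to universal constants,

$$\sqrt{1+\log\big(\mathbb E\|\mathbf W\|_2\,/\,\mathbb E\|\mathbf W\|_\infty\big)}.$$

Weighted importance sampling attains this ratio with no tuning and no moment assumptions. For distortion and coherent risks the ratio is a constant, and we give the minimax rate of each such risk explicitly. Without monotonicity it can be of order $\sqrt n$. Finally, we give a trimmed estimator that, at high confidence, matches the two-point lower bound at every return distribution for all monotone risks at once.

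## 1 Introduction

Off-policy evaluation uses trajectories logged under a *behavior* policy to judge a *target* policy. The criterion need not be the expected return. One user may care about conditional value-at-risk (CVaR), another about a quantile, and a third about a prospect-theoretic score. Chandak et al. (2021) and Huang et al. (2021, 2022) serve all of them with one procedure: estimate the cumulative distribution function (CDF) of the return, and evaluate each risk on the estimate.

This procedure gives guarantees that hold for many risks simultaneously. Whether it is statistically efficient is a separate question, because the CDF estimate is formed without knowing which risk will be requested. Huang et al. (2022, §7.2) give lower bounds for the mean and CVaR, and leave open whether plug-in estimates of general risks are rate-optimal. They also find that different CDF estimators favor different risks, and suggest choosing the estimator to suit the risk.

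We call the unavoidable loss from using a single CDF estimate the *price of universality*. We determine it in the model of their lower bounds, where each trajectory has its own return distribution. Our contributions are:

1. An error bound for weighted importance sampling (WIS), relative to the minimax error, that holds simultaneously for all monotone risks (§4.1).
2. A matching lower bound for every CDF estimator, in every problem and at every sample size (§4.2). The price is of order $\sqrt{\log n}$ for bounded weights, and is constant for Pareto weights with tail index below two.
3. A proof that the price rises to $\sqrt n$ for Lipschitz risks that need not be monotone (§4.3).
4. The minimax rate of every distortion risk and every law-invariant coherent risk. WIS attains all of these rates (§5).
5. A trimmed estimator with a matching high-confidence guarantee at each return distribution, which also covers quantiles and unbounded returns (§6).

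## 2 Related Work

For the expected return, Li et al. (2015) and Wang et al. (2017) give minimax bounds for large samples. Ma et al. (2021) find the rate in multi-armed bandits at every sample size. Their separation of large and moderate weights reappears in our rates.

Off-policy CDF estimators, including WIS, were developed by Chandak et al. (2021) and Huang et al. (2021, 2022). The guarantees of Huang et al. multiply a sup-norm error by a Lipschitz constant, and Wan et al. (2026) study policy learning for the same class of risks. Bourigault and Bourigault (2026) give matching bounds for certifying a tail constraint at one threshold under bounded weights.

With on-policy data, Bartl and Tangpi (2020) bound the plug-in error for broad families of risk measures. Kania (2026) gives upper and lower bounds for general coherent risks on a bounded range and notes a gap between them. The on-policy case of our Theorem 5.1 determines the expected error up to constants.

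Several of our ideas have precedents. Comparing estimators with a Hellinger modulus goes back to Donoho and Liu (1991). Guo et al. (2019, 2021) handle monotone auction and search problems by comparing the empirical distribution, in stochastic order, with a distribution that is statistically close to the truth. We use the same principle. Their comparison concerns unweighted samples and loses logarithmic factors, which are the quantity we need to determine. Dang et al. (2023) prove distribution-by-distribution optimality for the on-policy mean, using alternatives with density ratio at most two, and §6 follows their formulation. For symmetric properties of discrete distributions, Acharya et al. (2017) give a universal plug-in estimator and Han (2021) shows limits of such estimators.

To our knowledge, no earlier work determines the price of universality for monotone risks, even on-policy, or the off-policy minimax rate of a general distortion or coherent risk.

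## 3 Preliminaries

### 3.1 Problem Setting

Fix the dynamics of a Markov decision process (MDP), a horizon $H$, a target policy $\pi$ and a behavior policy $\beta$. Let $X$ be the sequence of states and actions, with values in a standard Borel space. Its laws under the two policies are $\mathbb P$ and $\mathbb P_\beta$. We assume only that $\mathbb P\ll\mathbb P_\beta$, so that

$$W=\frac{d\mathbb P}{d\mathbb P_\beta}(X)=\prod_{h=1}^H\frac{\pi(A_h|S_h)}{\beta(A_h|S_h)},\qquad \mathbb E_\beta W=1 .$$

Given $X$, the return $Z\in[0,D]$ is drawn from an unknown *return kernel* $K(\cdot|X)$. The target return distribution is $F_K=\mathbb E_\beta[W K(\cdot|X)]$. We identify distributions with their CDFs. The data are $n$ independent pairs $(X_i,Z_i)$ collected under $\beta$.

Every MDP has a return kernel, so our error bounds hold in every MDP. Optimality is measured over all kernels. This is exactly the set of possibilities in a contextual bandit, or in an MDP whose state records the history.

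Let $w(b)=\inf\{x\ge0:\mathbb P_\beta(W>x)\le b\}$ be the decreasing rearrangement of $W$, and let $\mathbf W=(W_1,\dots,W_n)$. Define

$$M(b)=\int_0^{b\wedge1}w,\qquad \tau_n=w(1/n),\qquad m_n=M(1/n),\qquad \kappa_n=\frac{\mathbb E\|\mathbf W\|_2}{\mathbb E\|\mathbf W\|_\infty}.$$

Thus $m_n$ is the largest target probability that a randomized event of behavior probability $1/n$ can have, and $1\le\kappa_n\le\sqrt n$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 3.2 Risk Functionals

A risk functional is a bounded Borel function $\rho$ of a distribution on $[0,D]$.

**Definition 3.1.** A risk functional is *monotone* if $\rho(F)\le\rho(G)$ whenever $F\ge G$ pointwise. It is *Lipschitz* if $|\rho(F)-\rho(G)|\le L\|F-G\|_\infty$ for some finite $L$.

Monotone risks include quantiles, expected utilities with increasing utility, and law-invariant coherent and convex risk measures. They also include the *distortion risks*

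$$\rho(F)=\int_0^D g(1-F(t))\,dt,$$

where $g$ is nondecreasing, $g(0)=0$ and $g(1)=1$. We do not assume that $g$ is continuous.

### 3.3 The Price of Universality

The minimax error for a single risk is

$$\mathcal R_n(\rho)=\inf_{\hat\rho}\sup_K\mathbb E|\hat\rho-\rho(F_K)|.$$

The estimator $\hat\rho$ may be randomized, and it may depend on $\rho$, on both policies and on the true dynamics.

**Definition 3.2.** The price of universality of a class $\mathcal C$ is

$$\Pi_n(\mathcal C)=\inf_{\hat F}\ \sup_{\rho\in\mathcal C}\ \sup_K\ \frac{\mathbb E|\rho(\hat F)-\rho(F_K)|}{\mathcal R_n(\rho)} .$$

Here $\hat F$ takes values in the CDFs on $[0,D]$ and may use everything available to $\hat\rho$ except $\rho$. Constant functionals are excluded. Clearly $\Pi_n\ge1$.

### 3.4 Indistinguishable Returns

The squared Hellinger distance between single observations under two kernels is

$$h^2(K,K')=\mathbb E_\beta\Big[1-\int\sqrt{dK(\cdot|X)\,dK'(\cdot|X)}\Big].$$

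Write $F\sim_\epsilon G$ if there are kernels with $F_K=F$, $F_{K'}=G$ and $h^2(K,K')\le\epsilon$. For such kernels and $\epsilon\le1$, Le Cam's inequality states that every test between them based on $n$ samples has

$$\text{sum of error probabilities}\ \ge\ \tfrac12(1-\epsilon)^{2n}.\tag{1}$$

## 4 Estimation of Monotone Risks

### 4.1 Error Bound for Weighted Importance Sampling

The WIS estimator is

$$\hat F_{\rm WIS}(t)=\frac{\sum_iW_i\mathbb 1\{Z_i\le t\}}{\sum_iW_i},$$

taken to be the point mass at zero if all weights vanish.

**Theorem 4.1.** For every $n$ and $K$ there is a random variable $T$ with $\mathbb ET\le C\sqrt{1+\log\kappa_n}$ such that, almost surely,

$$|\rho(\hat F_{\rm WIS})-\rho(F_K)|\le T\,\mathcal R_n(\rho)\qquad\text{for all monotone }\rho .$$

The proof never computes $\mathcal R_n(\rho)$. We rearrange the returns among trajectories, keeping $F_K$ fixed, so that the largest weights carry the two tails of the distribution. Small perturbations of this rearranged kernel then enclose the estimate from above and below, up to a uniform error of order $m_n$. The estimation error occupies about $\log\kappa_n$ scales. Each scale is absorbed by a different group of trajectories, so their costs add in squares.

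### 4.2 Lower Bound

No CDF estimator improves on this factor.

**Theorem 4.2.** For every $n$ and every CDF estimator $\hat F$, there are a nonconstant monotone Lipschitz risk $\rho$ and a kernel $K$ such that

$$\mathbb E|\rho(\hat F)-\rho(F_K)|\ge c\sqrt{1+\log\kappa_n}\ \mathcal R_n(\rho).$$

Consequently, for all dynamics, all pairs of policies and all $n$,

$$\Pi_n(\text{monotone})\asymp\sqrt{1+\log\kappa_n}.$$

The hard functional depends on $n$ and on $\hat F$. It is a sum of $d\asymp\log\kappa_n$ smooth functions of tail probabilities, one per scale. The plug-in estimate has a bias of order $d$. An estimator that knows the functional can remove this bias, leaving a fluctuation of order $\sqrt d$.

The table evaluates the price using Lemma A.3. In the last three rows, $n$ is large and the constants depend on the law of $W$.

| Importance weights | Order of the price |
|---|---|
| $W\equiv1$ (on-policy) | $\sqrt{\log(2n)}$ |
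| Deterministic $\pi$, $\beta$ uniform on $A$ actions | $\sqrt{\log(2+n/A^H)}$ |
| $\mathbb P_\beta(W>x)$ of order $x^{-a}$, $a>2$ | $\sqrt{\log n}$ |
| The same with $a=2$ | $\sqrt{\log\log n}$ |
| The same with $1<a<2$ | $1$ |

Heavy-tailed weights therefore remove the advantage of knowing the risk in advance.

### 4.3 The Role of Monotonicity

Lipschitz continuity is the usual assumption in OPRA. It does not limit the price.

**Proposition 4.3.** If $W\le\bar w$, then $c(\bar w)\sqrt n\le\Pi_n(\text{Lipschitz})\le C\sqrt n$, where $c(\bar w)>0$ depends only on $\bar w$.

The upper bound is attained even by an estimator that ignores the data.

## 5 Estimation of Distortion and Coherent Risks

For these two classes the price is a constant and the minimax error is explicit. Define

$$\psi_n(p)=\frac1n\max\big\{\mathbb E_{\mathbb P}[(W\wedge\tau_n)\chi(X)]:0\le\chi\le1,\ \mathbb E_{\mathbb P}\chi=p\big\},$$

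$$\sigma_n(p)=\tfrac12\max\Big\{m_n,\ \sqrt{\psi_n(p\wedge(1-p))}\Big\}.$$

The maximum in $\psi_n$ is attained by placing $\chi$ on the largest weights. The quantity $\sigma_n(p)$ is the worst-case resolution at which the data determine a target probability near $p$. For a function $g$ on $[0,1]$, let

$$\Omega_n(g)=\sup\{|g(p')-g(p)|:\ p,p'\in[0,1],\ |p'-p|\le\sigma_n(p)\}.$$

**Theorem 5.1.** Let $\rho$ be a distortion risk or a law-invariant coherent risk, and put $g(p)=\rho\big((1-p)\delta_0+p\delta_D\big)/D$. For every $n$,

$$\mathcal R_n(\rho)\ \asymp\ \sup_K\mathbb E|\rho(\hat F_{\rm WIS})-\rho(F_K)|\ \asymp\ D\,\Omega_n(g).$$

For a distortion risk, $g$ is its distortion function. CVaR at level $\alpha$ has $g(p)=\min\{p/(1-\alpha),1\}$.

**Corollary 5.2.** For every $\alpha\in[0,1)$ and every $n$,

$$\mathcal R_n(\mathrm{CVaR}_\alpha)\asymp D\min\Big\{1,\ \frac{\sigma_n((1-\alpha)\wedge\frac12)}{1-\alpha}\Big\}.$$

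If $W\in\{0,\bar w\}$, this is of order $D\min\{1,\sqrt{\bar w/(n(1-\alpha))}\}$. The lower bound stated in Theorem 7.1 of Huang et al. (2022) scales as $1/(1-\alpha)$, so its constant cannot be uniform in $\alpha$.

Normalizing the weights matters. Take $W\in\{0,2\}$, $Z\equiv0$ and $g(p)=\sqrt p$. The unnormalized estimator, clipped at one, returns $D\sqrt{(1-n^{-1}\sum_iW_i)_+}$. Its error is of order $Dn^{-1/4}$, while the minimax error is of order $Dn^{-1/2}$.

## 6 Distribution-Dependent Risk Estimation

Worst-case error says little about quantiles or unbounded returns. We now allow returns, kernels and the relation $\sim_\epsilon$ to range over $\mathbb R$, and give a guarantee at each $F$. The estimator combines weight clipping (Ionides, 2008) with winsorization of returns, as in trimmed means (Lugosi and Mendelson, 2021).

**Algorithm 1 (Trimmed WIS).** Given $\delta\in(0,1)$, set $k=\lceil C_1\log(2n/\delta)\rceil$ for a large universal constant $C_1$.

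1. Let $\tau$ be the $32k$-th largest weight. If $n<64k$ or $\tau=0$, output any CDF.
2. Discard one sample of weight $\tau$. On the remaining samples, compute the WIS estimate $\tilde F$ with weights $W_i\wedge\tau$, and set $\lambda=k\tau/\sum_i(W_i\wedge\tau)$.
3. Output $\hat F$, equal to $0$ where $\tilde F<\lambda$, to $1$ where $\tilde F\ge1-\lambda$, and to $\tilde F$ elsewhere.

Define the neighborhood

$$\mathcal N(F,\epsilon)=\{G:\ F\sim_\epsilon G,\ \ (1-M(\epsilon))\,dG\le2\,dF\}.$$

When $M(\epsilon)\le1/2$, its members have density at most four with respect to $F$. They therefore inherit the moment bounds of $F$ up to that factor.

**Theorem 6.1.** Let $F=F_K$ and $\epsilon=C\log(2n/\delta)/n$. With probability at least $1-\delta$, there are $F^-,F^+\in\mathcal N(F,\epsilon)$ with $F^-\le\hat F\le F^+$. On this event, every monotone $\rho$ defined on these distributions satisfies

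$$|\rho(\hat F)-\rho(F)|\le\sup_{G\in\mathcal N(F,\epsilon)}|\rho(G)-\rho(F)|.$$

For the converse, let $\delta\le1/8$ and suppose that $\epsilon'=\log(1/(4\delta))/(4n)\le1/2$. Take any $G\in\mathcal N(F,\epsilon')$. By (1), every estimator errs by at least $|\rho(G)-\rho(F)|/2$ with probability at least $\delta$, under some kernel with target distribution $F$ or $G$. When $\delta\le1/n$, the radii $\epsilon$ and $\epsilon'$ agree up to a constant. At this confidence level, universality costs only a factor of two in error and a constant factor in sample size.

## 7 Discussion

In the minimax sense, choosing a CDF estimator to suit a distortion or coherent risk gains at most a constant over WIS. For general monotone risks, tailoring can gain a factor of order $\sqrt{1+\log\kappa_n}$ and no more.

These results compare worst cases over the way returns are attached to trajectories. A doubly robust estimator with a good model can do better on a particular kernel. Likewise, when trajectories merge and rewards are known to be Markov, the set of kernels is smaller, and methods such as marginalized importance sampling (Xie et al., 2019) can exploit this. We do not determine the price in those restricted models, and we have not optimized constants.

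## References

- Acharya, Das, Orlitsky, Suresh (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*.
- Bartl, Tangpi (2020). Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.
- Bourigault, Bourigault (2026). Coverage cliffs in off-policy quantile certification. arXiv:2610.22565.
- Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Chandak, Niekum, da Silva, Learned-Miller, Brunskill, Thomas (2021). Universal off-policy evaluation. *NeurIPS*.
- Dang, Lee, Song, Valiant (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.
- Donoho, Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Guo, Huang, Zhang (2019). Settling the sample complexity of single-parameter revenue maximization. *STOC*.
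- Guo, Huang, Tang, Zhang (2021). Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. *COLT*.
- Han (2021). On the high accuracy limitation of adaptive property estimation. *AISTATS*.
- Huang, Leqi, Lipton, Azizzadenesheli (2021). Off-policy risk assessment in contextual bandits. *NeurIPS*.
- Huang, Leqi, Lipton, Azizzadenesheli (2022). Off-policy risk assessment in Markov decision processes. *AISTATS*; arXiv:2209.10444.
- Ionides (2008). Truncated importance sampling. *J. Comput. Graph. Statist.* 17.
- Jouini, Schachermayer, Touzi (2006). Law invariant risk measures have the Fatou property. *Adv. Math. Econ.* 9.
- Kania (2026). Coherent risk from finite models. arXiv:2602.00784.
- Kusuoka (2001). On law invariant coherent risk measures. *Adv. Math. Econ.* 3.
- Li, Munos, Szepesvári (2015). Toward minimax off-policy value estimation. *AISTATS*.
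- Lugosi, Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49.
- Ma, Zhu, Jiao, Wainwright (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.
- Wan, Li, Wu (2026). Pessimistic offline policy learning under general risk functionals: a distributional approach. arXiv:2605.15620.
- Wang, Agarwal, Dudík (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Xie, Ma, Wang (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.

## A Proofs for Preliminaries (Section 3)

Write $m=m_n$ and $s_\star^2=\mathbb E_\beta[(W\wedge\tau_n)^2]/n$. The definition of $m$ gives

$$m=\tau_n/n+\mathbb E_\beta(W-\tau_n)_+ .\tag{2}$$

We use three elementary facts about squared Hellinger distance. It is at most the total variation distance. It does not increase when a common random map is applied. Between Bernoulli$(\frac12)$ and Bernoulli$(\frac{1+\theta}2)$ it equals $1-\frac12(\sqrt{1+\theta}+\sqrt{1-\theta})\le\theta^2/2$.

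**Lemma A.1.** If $F\sim_\epsilon G$ with $\epsilon>0$, then every risk functional satisfies

$$|\rho(F)-\rho(G)|\le32\lceil2\sqrt{n\epsilon}\,\rceil\,\mathcal R_n(\rho).$$

*Proof.* If $\epsilon\le1/(2n)$, the right side of (1) is at least $1/8$. Under one of the two kernels, any estimator therefore errs by $|\rho(F)-\rho(G)|/2$ with probability at least $1/16$. This gives the bound $32\mathcal R_n(\rho)$.

In general, fix $x$. Let $f,f'$ be densities of the two kernels at $x$ with respect to their sum, and put $\phi=\arccos\int\sqrt{ff'}$. Define probability densities by

$$\sqrt{f_t}=\frac{\sin((1-t)\phi)\sqrt f+\sin(t\phi)\sqrt{f'}}{\sin\phi},$$

with $f_t=f$ if $\phi=0$. Let $r=\lceil2\sqrt{n\epsilon}\,\rceil$. Consecutive densities at $t=0,1/r,\dots,1$ have squared Hellinger distance

$$1-\cos(\phi/r)\le\phi^2/(2r^2)\le2(1-\cos\phi)/r^2.$$

The average over $x$ is at most $1/(2n)$. Apply the first case $r$ times. ∎

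**Lemma A.2.** If $\mathrm{TV}(F,G)\le m$, then $F\sim_{1/n}G$. If $\rho$ is monotone and $G\le F+\eta$ pointwise for some $\eta\ge0$, then

$$\rho(F)-\rho(G)\le64(1+\eta/m)\,\mathcal R_n(\rho).$$

*Proof.* Choose $\chi(X)\in[0,1]$ equal to one on $\{W>\tau_n\}$ and zero on $\{W<\tau_n\}$, with $\mathbb E_\beta\chi=1/n$. Then $\mathbb E_\beta[W\chi]=m$. Write $F=(1-m)F_0+mF_1$ and $G=(1-m)F_0+mG_1$. The kernels $(1-\chi)F_0+\chi F_1$ and $(1-\chi)F_0+\chi G_1$ prove the first claim.

For the second, let $F'=\min\{F+\eta,1\}$ on $[0,D]$. Then $\mathrm{TV}(F,F')\le\eta$ and $\rho(G)\ge\rho(F')$. Divide the segment of mixtures from $F$ to $F'$ into $\lceil\eta/m\rceil$ equal steps, and apply Lemma A.1 to each. ∎

**Lemma A.3.** $\kappa_n\asymp\max\{1,s_\star/m\}$.

*Proof.* By (2), $\mathbb E\|\mathbf W\|_\infty\le nm$ and $\mathbb E\|\mathbf W\|_2\le ns_\star+nm$. Also

$$\mathbb E\|\mathbf W\|_\infty=\int_0^1n(1-b)^{n-1}w(b)\,db\ge nm/e.$$

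This proves the upper bound. Since $\kappa_n\ge1$, it remains to prove the lower bound when $s_\star\ge m$. Put $Q=\sum_i(W_i\wedge\tau_n)^2$. Then $\mathbb EQ=n^2s_\star^2$ and $\operatorname{Var}Q\le\tau_n^2\mathbb EQ\le(\mathbb EQ)^2$. Hölder's inequality gives

$$\mathbb E\|\mathbf W\|_2\ge\mathbb E\sqrt Q\ge(\mathbb EQ)^{3/2}(\mathbb EQ^2)^{-1/2}\ge ns_\star/\sqrt2.\qquad∎$$

## B Proofs for Monotone Risks (Section 4)

Sections B.1–B.3 do not use boundedness of the returns.

### B.1 Clipped Weights and Ranks

Fix a kernel $K$, with $F=F_K$, and a level $\tau>0$. Put

$$\mu=\mathbb E_\beta[W\wedge\tau],\qquad Y=\frac{W\wedge\tau}{\mu},\qquad \ell=\frac{\tau}{n\mu},\qquad d\mathbb Q=Y\,d\mathbb P_\beta .$$

Let $F^\circ$ be the distribution of $Z$ under $\mathbb Q$. Then

$$\mu\,dF^\circ\le dF,\qquad \|F-F^\circ\|_\infty\le1-\mu\le M(\mathbb P_\beta(W>\tau)).\tag{3}$$

Let $V$ be the probability integral transform of $Z$ under $\mathbb Q$, and $U$ that of $-Y$, with ties broken by independent auxiliary uniforms. Both are uniform under $\mathbb Q$. Almost surely on $\{Y>0\}$, we have $Z=(F^\circ)^{-1}(V)$ and $Y=y(U)$ for a positive nonincreasing function $y\le n\ell$. Neither $U$ nor $y$ depends on $K$.

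The function $v(p)=\frac1n\int_0^py$ is strictly increasing and concave. It satisfies $pv(1)\le v(p)\le\ell p$ and $v(1)=\mathbb E_\beta Y^2/n\ge1/n$. For every event $E$ and every $f\ge0$,

$$\mathbb E_\beta[Y^2\mathbb 1_E]=\mathbb E_{\mathbb Q}[Y\mathbb 1_E]\le n\,v(\mathbb Q(E)),\qquad \mathbb E_\beta[f(U)\mathbb 1\{Y>0\}]=\int_0^1\frac fy .\tag{4}$$

If $m<1/2$, then $\tau_n>0$. In that case the choice $\tau=\tau_n$ gives, by (2),

$$1-\mu\le m,\qquad\ell\le2m,\qquad s_\star^2\le v(1)\le4s_\star^2 .\tag{5}$$

### B.2 A Family of Indistinguishable Distributions

Write $\check p=p\wedge(1-p)$. For measurable $\theta:(0,1)\to[-1,1]$, define

$$\Theta(p)=\tfrac12\int_0^{2\check p}\theta,\qquad F_\theta=F^\circ+\Theta(F^\circ).$$

**Lemma B.1.** $F_\theta$ is a CDF with $\mu\,dF_\theta\le2\,dF$. Moreover $F\sim_\epsilon F_\theta$ for

$$\epsilon=\mathbb P_\beta(W>\tau)+\tfrac12\int_0^1\theta^2/y .$$

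*Proof.* Define a kernel $\Lambda_\theta$ on $\{W>0\}$ as follows. Draw $U$ given $X$. Set $V'=U/2$ with probability $(1+\theta(U))/2$, and $V'=1-U/2$ otherwise. Output $(F^\circ)^{-1}(V')$.

Under $\mathbb Q$, the variable $V'$ has CDF $p+\Theta(p)$ and density at most two. Hence $\mathbb E_\beta[Y\Lambda_\theta]=F_\theta$ and $dF_\theta\le2\,dF^\circ$. The density bound follows from (3).

With $\chi_\tau=(W\wedge\tau)/W$, set

$$K_0=\chi_\tau\Lambda_0+(1-\chi_\tau)K,\qquad K_1=\chi_\tau\Lambda_\theta+(1-\chi_\tau)F_\theta ,$$

and let both equal $K$ on $\{W=0\}$. Then

$$F_{K_0}=\mu F^\circ+\mathbb E_\beta[(W-\tau)_+K]=F,\qquad F_{K_1}=\mu F_\theta+(1-\mu)F_\theta=F_\theta.$$

The set $\{W>\tau\}$ contributes at most its probability to $h^2(K_0,K_1)$. On $\{0<W\le\tau\}$, the kernels differ only in the bias of the coin that selects $V'$. By (4), this set contributes at most $\frac12\int\theta^2/y$. ∎

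### B.3 A Multiscale Error Envelope

Fix $s_0\ge\ell$ and put $s_j=2^js_0$. Let $J$ be the least $j\ge1$ with $s_j^2\ge v(1)$, and let

$$x_j=\max\{x\in[0,1]:v(x)\le s_j^2\},\qquad0\le j\le J.$$

Then $x_J=1$. If $J\ge2$, then $v(x_j)=s_j^2$ for all $j<J$. Define

$$N(p)=\frac1n\sum_iY_i\mathbb 1\{V_i\le p\},\qquad\bar N(p)=\frac1n\sum_iY_i\mathbb 1\{V_i>1-p\}.$$

Both have mean $p$. WIS with clipped weights equals $\tilde F=\tilde G\circ F^\circ$, where $\tilde G=N/N(1)$. For $1\le j\le J$, put

$$b_j=\frac1{s_j}\sup_{p\le x_j}\max\{|N(p)-p|,|\bar N(p)-p|\},\qquad a_j=2b_j+8\cdot2^{j-J}b_J .$$

Note that $\|a\|_2\le12\|b\|_2$.

**Lemma B.2.**

(i) If $N(1)\ge1/2$ and $\check p\le x_j$, then $|\tilde G(p)-p|\le a_js_j$.

(ii) $\mathbb Eb_j^4\le C$ and $\mathbb Ea_j^4\le C$.

(iii) For $L\ge1$, with probability at least $1-2e^{-L}$ we have $\|b\|_2\le C(\sqrt J+\sqrt L+L\ell/s_0)$.

*Proof.* (i) For $p\le x_j$,

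$$|\tilde G(p)-p|=\frac{|N(p)-p-p(N(1)-1)|}{N(1)}\le2b_js_j+2x_jb_Js_J .$$

For $j<J$ we have $x_j\le s_j^2/v(1)\le4s_j^2/s_J^2$, and the bound $x_j\le4s_j^2/s_J^2$ is trivial for $j=J$. This gives the claim. The case $1-p\le x_j$ is the same with $\bar N$.

(ii) Symmetrize with random signs and condition on the data. After ordering the samples by $V_i$, the supremum over $p$ is bounded by a maximum of partial sums. Doob's inequality and the fourth moment of a sum with random signs give

$$\mathbb E\sup_{p\le x_j}|N(p)-p|^4\le C\,\mathbb E\Big(\sum_i\frac{Y_i^2}{n^2}\mathbb 1\{V_i\le x_j\}\Big)^2\le C\big(v(x_j)^2+\ell^2v(x_j)\big)\le Cs_j^4 .$$

The same holds for $\bar N$.

(iii) We use Talagrand's inequality in the following form (Bousquet, 2002). Let $S$ be the supremum of $\sum_i f(O_i)$ over a countable class of centered functions of i.i.d. observations, with $|f|\le B$ and $n\mathbb Ef^2\le\Sigma^2$. Then $S\le2\mathbb ES+C(\Sigma\sqrt L+BL)$ with probability at least $1-e^{-L}$.

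Apply this to the centered versions of

$$f=\frac Yn\sum_{j=1}^J\frac{c_j}{s_j}\mathbb 1\{V\le p_j\},\qquad\|c\|_2\le1,\quad p_j\le x_j .$$

A countable subfamily has the same supremum, namely

$$S=\Big(\sum_js_j^{-2}\sup_{p\le x_j}|N(p)-p|^2\Big)^{1/2}.$$

By (ii), $\mathbb ES\le C\sqrt J$. We may take $B=2\ell/s_0$. By (4), $n\mathbb Ef^2\le\sum_{j,j'}|c_jc_{j'}|2^{-|j-j'|}\le3$. Repeat the argument for $\bar N$ and add the two bounds. ∎

For $2\le j\le J$, let $I_j=(x_{j-2},x_{j-1}]$. Define $\vartheta=11a_jy/(ns_j)$ on $I_j$, and $\vartheta=0$ outside these intervals. Since $\frac1n\int_{I_j}y=\frac3{16}s_j^2$,

$$\frac12\int_{I_j}\vartheta=\frac{33}{32}a_js_j,\qquad\sup_{I_j}\vartheta\le\frac{11a_j\ell}{s_j},\qquad\int_0^1\frac{\vartheta^2}y\le\frac{23\|a\|_2^2}n .\tag{6}$$

Suppose $N(1)\ge1/2$ and $x_{j-1}<\check p\le x_j$ with $j\ge2$. Lemma B.2(i) then gives

$$I_j\subset(0,2\check p)\qquad\text{and}\qquad|\tilde G(p)-p|\le\tfrac12\int_{I_j}\vartheta .\tag{7}$$

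### B.4 Error Upper Bound (Proof of Theorem 4.1)

If $m\ge1/2$, Lemma A.2 with $\eta=1$ lets us take $T$ constant.

Otherwise take $\tau=\tau_n$ and $s_0=2m$. By (5) and Lemma A.3, $J\le C(1+\log\kappa_n)$. Let $\mathcal E=\{N(1)\ge1/2\}$. Chebyshev's inequality and (5) give

$$\Pr(\mathcal E^c)\le4v(1)\le8m,\qquad\text{and}\qquad\sum_iW_i\ge n/4\ \text{ on }\mathcal E.\tag{8}$$

On $\mathcal E$, the estimate $\hat F_{\rm WIS}$ is a mixture of $\tilde F$ and a second CDF whose mixture weight is at most $\frac4n\sum_i(W_i-\tau)_+$. Put $\theta=\vartheta\wedge1$ and

$$\eta=\frac4n\sum_i(W_i-\tau)_++a_1s_1+\int_0^1(\vartheta-1)_++\mathbb 1_{\mathcal E^c}.$$

Use Lemma B.2(i) for $\check p\le x_1$ and (7) for $\check p>x_1$. This gives, almost surely,

$$F_{-\theta}-\eta\le\hat F_{\rm WIS}\le F_\theta+\eta .$$

By (6) and $\ell\le s_0$,

$$\int(\vartheta-1)_+\le\sum_j\big(\sup_{I_j}\vartheta\big)^3\int_{I_j}\vartheta\le Cm\sum_j4^{-j}a_j^4 .$$

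Together with (2), (8) and Lemma B.2(ii), this shows $\mathbb E\eta\le Cm$.

Lemma B.1 holds for every $\theta$, so it applies to the realized one. It gives $F\sim_\epsilon F_{\pm\theta}$ with $n\epsilon=1+12\|a\|_2^2$. Lemma A.1 now compares $F$ with $F_{\pm\theta}$, and Lemma A.2 compares $F_{\pm\theta}$ with $\hat F_{\rm WIS}$. For all monotone $\rho$,

$$|\rho(\hat F_{\rm WIS})-\rho(F)|\le C(1+\|a\|_2+\eta/m)\,\mathcal R_n(\rho).$$

Take $T$ to be the factor multiplying $\mathcal R_n(\rho)$. Its mean is at most $C\sqrt J$. ∎

### B.5 Lower Bound (Proof of Theorem 4.2)

If $s_\star/m$ is below a fixed constant, then so is $\kappa_n$. The claim then holds with $\rho$ the mean, by the definition of $\mathcal R_n$.

Assume therefore that $s_\star/m$ is large. Since $s_\star^2\le\tau_n/n\le m$, we have $m<1/2$. Use §B.1 and §B.3 with

$$\tau=\tau_n,\qquad d=\Big\lfloor\log_4\frac{s_\star}{4m}\Big\rfloor\ge2,\qquad s_0=2^{d+1}m .$$

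By Lemma A.3, $d\asymp1+\log\kappa_n$. Also $s_d\le s_\star/2$, so $J>d$. For $0\le j\le d$,

$$v(x_j)=s_j^2,\qquad\ell\le2^{-d}s_j,\qquad 2^ds_j\le\frac{s_j^2}{\ell}\le x_j\le\frac{s_j^2}{v(1)}\le4^{j-d}.\tag{9}$$

**Step 1: every CDF estimator errs on many scales.** Fix $0<t_1<\dots<t_d<t_{d+1}=D$. For $\zeta\in\{0,1\}^d$, define a kernel $K_\zeta$ as follows. If $W>0$, then with probability $\chi_\tau$ draw $U$ given $X$. If $U\in(x_{j-1},x_j]$ for some $1\le j\le d$, output $t_j$ with probability

$$\frac12\Big(1+\frac{\zeta_j\,y(U)}{ns_j}\Big),$$

and $t_{j+1}$ otherwise. In all other cases output $D$. Then

$$p_j:=F_{K_\zeta}(t_j)=\mu\Big(\frac{x_{j-1}+x_j}2-x_0+\frac38\zeta_js_j\Big)\le x_j .$$

Flipping $\zeta_j$ changes $p_j$ by at least $3s_j/16$. By (4), the two kernels satisfy $h^2\le3/(8n)$. Apply (1) to each such pair and average over $\zeta$. This yields a $\zeta$ with

$$\sum_{j=1}^d\Pr\nolimits_\zeta\big(|\hat F(t_j)-p_j|\ge3s_j/32\big)\ge d/16 .\tag{10}$$

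Fix this $\zeta$ and the corresponding $p_j$.

**Step 2: a monotone risk on which the errors accumulate.** Let $\Phi$ be the standard normal CDF, and define

$$\rho_\pm(G)=\sum_{j=1}^d\Phi\Big(\pm1+\frac{p_j-G(t_j)}{2s_j}\Big).$$

Both functionals are nonconstant, monotone and Lipschitz. The function $B(z)=\Phi(z+1)-\Phi(z-1)$ is even and strictly decreasing in $|z|$. By (10),

$$\mathbb E_\zeta\big[(\rho_+-\rho_-)(F_{K_\zeta})-(\rho_+-\rho_-)(\hat F)\big]\ge\frac d{16}\big(B(0)-B(3/64)\big).$$

So one of $\rho_\pm$ has expected plug-in error at least $cd$ under $K_\zeta$.

**Step 3: a tailored estimator.** It remains to show that $\mathcal R_n(\rho_\pm)\le C\sqrt d$. Put

$$\xi_{ij}=\frac{Y_i}n\mathbb 1\{Z_i\le t_j\}\in[0,\ell],\qquad\hat g_j=\sum_i\xi_{ij},\qquad\hat\nu_j=\sum_i\xi_{ij}^2 .$$

The estimator is $\sum_jT_j$, where

$$T_j=\Phi\Bigg(\frac{\pm2s_j+p_j-\hat g_j}{\sqrt{4s_j^2-(\hat\nu_j\wedge2s_j^2)}}\Bigg).$$

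Let the data come from an arbitrary kernel $K$, with clipped distribution $F^\circ$. Then $\hat g_j$ has mean $g_j=F^\circ(t_j)$ and variance $\nu_j\le v(g_j)$. By (3) and (5),

$$|\rho_\pm(F_K)-\rho_\pm(F^\circ)|\le\sum_jm/s_j\le1.$$

It therefore suffices to estimate $\sum_j\phi_j$, where $\phi_j=\Phi(\pm1+(p_j-g_j)/(2s_j))$. We treat two groups of indices.

*Indices with $g_j>2x_j$.* Chebyshev's inequality and (9) give

$$\Pr(\hat g_j<3g_j/4)\le16\ell/g_j\le8\cdot4^{-d}.$$

Outside this event, $g_j$ and $\hat g_j$ both exceed $p_j$ by at least $x_j/2\ge2^{d-1}s_j$. Then $T_j$ and $\phi_j$ are both at most $\Phi(1-2^{d-2})$. These indices contribute at most $C$ to the expected error in total.

*Indices with $g_j\le2x_j$.* All remaining sums over $j$ are over this group. Concavity gives $\nu_j\le v(g_j)\le2s_j^2$. Let $T_j^*$ be $T_j$ with $\nu_j$ in place of $\hat\nu_j$. We bound three sources of error.

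First, $\mathbb E\hat\nu_j-\nu_j=g_j^2/n\le4x_j^2v(1)\le4x_js_j^2$, and $\operatorname{Var}\hat\nu_j\le\ell^2v(g_j)$. The derivative of $\Phi(z/\sqrt r)$ in $r$ is at most $1/r$ in absolute value, uniformly in $z$. Hence, by (9),

$$\sum_j\mathbb E|T_j-T_j^*|\le C\sum_j(4^{j-d}+2^{-d})\le C .$$

Second, if $\hat g_j$ were normal with mean $g_j$ and variance $\nu_j$, Gaussian convolution would give $\mathbb ET_j^*=\phi_j$ exactly. Lindeberg's replacement bound states that replacing a sum of independent variables $\xi_i$ by a normal variable with the same mean and variance changes the expectation of $f$ by at most $C\|f'''\|_\infty\sum_i\mathbb E|\xi_i-\mathbb E\xi_i|^3$. Thus

$$|\mathbb ET_j^*-\phi_j|\le Cs_j^{-3}\ell\nu_j\le C2^{-d}.$$

Third, $T_j^*$ is $(1/s_j)$-Lipschitz in $\hat g_j$. Apply the Efron–Stein inequality, comparing with the statistic computed without sample $i$. Together with (4), it gives

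$$\operatorname{Var}\sum_jT_j^*\le n\,\mathbb E\Big(\sum_j\frac{\xi_{1j}}{s_j}\Big)^2\le\sum_{j,j'}\frac{2s_{j\wedge j'}^2}{s_js_{j'}}\le6d .$$

The total expected error is at most $C\sqrt d$, uniformly in $K$. With Step 2, the error ratio is at least $c\sqrt d$. The formula for $\Pi_n$ follows from this bound and Theorem 4.1. ∎

### B.6 Lipschitz Risks (Proof of Proposition 4.3)

Any two distributions satisfy $F\sim_1G$, so Lemma A.1 gives the upper bound for every estimator.

For the lower bound, let $\mathcal Z$ be a set of $n$ points in $[0,D]$. Define

$$f(p)=1-(1-p/\bar w)^n,\qquad\rho_{\mathcal Z}(G)=\frac1n\sum_{z\in\mathcal Z}f(G\{z\}),$$

where $G\{z\}$ is the mass at $z$. This functional is Lipschitz. To estimate it, keep sample $i$ with probability $W_i/\bar w$, count the points of $\mathcal Z$ that appear among the kept returns, and divide by $n$. This estimator is unbiased, and changing one sample changes it by at most $1/n$. The Efron–Stein inequality gives $\mathcal R_n(\rho_{\mathcal Z})\le n^{-1/2}$.

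Now draw the points of $\mathcal Z$ independently and uniformly. Let the return be uniform on $\mathcal Z$ regardless of $X$, so the true risk is $f(1/n)$. Let $n_0$ be the number of distinct returns observed. Given the data, the unobserved points of $\mathcal Z$ are uniform, so almost surely none is an atom of $\hat F$. Since $f$ is concave and increasing,

$$\rho_{\mathcal Z}(\hat F)\le(n_0/n)f(1/n_0).$$

We have $n_0/n\to1-1/e$ in probability. The gap between the true risk and this bound therefore converges to $\varphi(1)-\varphi(1-1/e)$, where $\varphi(x)=x(1-e^{-1/(\bar wx)})$ is strictly increasing. For $n$ larger than a function of $\bar w$, some $\mathcal Z$ thus has expected plug-in error at least $c(\bar w)$. For smaller $n$, use $\Pi_n\ge1$. ∎

## C Proofs for Distortion and Coherent Risks (Section 5)

We drop the subscript $n$ from $\tau_n,\psi_n,\sigma_n,\Omega_n$. The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$.

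### C.1 Minimax Rate (Proof of Theorem 5.1)

**Lower bound.** Put $G_p=(1-p)\delta_0+p\delta_D$. We claim that $G_p\sim_{1/n}G_{p'}$ whenever $|p'-p|\le\sigma(p)$. Lemma A.1 then gives $D\,\Omega(g)\le64\mathcal R_n(\rho)$.

If $\sigma(p)=m/2$, the claim follows from Lemma A.2. Otherwise, by exchanging $0$ and $D$, assume $p\le1/2$. Then $\sqrt{\psi(2p)}\ge m\ge\tau/n$. Let $\chi$ attain $\psi(2p)$. For $u\in[-1,1]$, put

$$\theta=\frac{u\,(W\wedge\tau)}{n\sqrt{\psi(2p)}}\in[-1,1].$$

Let $K_u$ output $D$ with probability $\chi(1+\theta)/2$, and $0$ otherwise. The target probability of $D$ is $p+\frac u2\sqrt{\psi(2p)}$, which equals $p'$ for some $u$. Moreover $h^2(K_0,K_u)\le\frac12\mathbb E_\beta[\chi\theta^2]\le1/(2n)$. This proves the claim.

**Pointwise error.** Fix $t$, and put $p=1-F_K(t)$ and $\hat p=1-\hat F_{\rm WIS}(t)$. We show that

$$\mathbb E|\hat p-p|\le C\sigma(p).\tag{11}$$

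This is trivial if $m\ge1/2$. Otherwise, passing to the complementary event if needed, assume $p\le1/2$. The variable $\xi=\frac1n\sum_iW_i(\mathbb 1\{Z_i>t\}-p)$ has mean zero. Split $W_i$ into $W_i\wedge\tau$ and $(W_i-\tau)_+$, and center both sums. This gives

$$\mathbb E|\xi|\le\sqrt{\psi(p)+p^2\psi(1)}+2m\le\sqrt{2\psi(p)}+2m .$$

By (8), $|\hat p-p|\le4|\xi|$ outside an event of probability at most $8m$. This proves (11).

**Distortion risks.** For any function $f$ on $[0,1]$ and any $p\ne p'$,

$$|f(p')-f(p)|\le r\,\Omega(f),\qquad r=\lceil2|p'-p|/\sigma(p)\rceil .\tag{12}$$

To see this, set $p_i=p'+(i/r)^2(p-p')$ for $0\le i\le r$. The function $p\mapsto\psi(\check p)$ is concave and nonnegative, so

$$\sigma(p_i)\ge(i/r)\sigma(p)\ge|p_i-p_{i-1}|.$$

Summing the $r$ increments proves (12). Apply (12) to $g$, integrate over $t$, and use (11). The expected error is at most $CD\,\Omega(g)$.

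**Coherent risks.** We use the subadditive convention. The superadditive one follows by replacing $Z$ with $D-Z$. Every law-invariant coherent risk on bounded random variables over an atomless space is a supremum of distortion risks with concave distortions (Kusuoka, 2001; Jouini et al., 2006). Each distortion $\phi$ in this representation satisfies $\phi\le g$.

Let $0<|p'-p|\le\sigma(p)$ and $\bar p=p\vee p'$. By (12) and $g(0)=0$,

$$g(\bar p)\le g(p)+\Omega(g)\le(2p/\sigma(p)+2)\,\Omega(g).$$

Concavity of $\phi$ then gives

$$|\phi(p')-\phi(p)|\le\frac{|p'-p|}{\bar p}\,g(\bar p)\le4\,\Omega(g).$$

So $\Omega(\phi)\le4\Omega(g)$ for every $\phi$ in the representation. Apply (12) to all of them at once, integrate over $t$, and use (11). ∎

### C.2 CVaR (Proof of Corollary 5.2)

Put $a=1-\alpha$ and $a'=a\wedge\frac12$. Moving down from $p=a'$ gives $\Omega(g)\ge\min\{a',\sigma(a')\}/a$, and $a'\ge a/2$.

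For the upper bound, note that $\Omega(g)\le1$. If $p\le2a$, then $\sigma(p)\le\sqrt2\sigma(a')$, so the increment of $g$ from $p$ is at most $\sqrt2\sigma(a')/a$. If $p>2a$, then $a'=a$, and a nonzero increment requires $\sigma(p)>p/2$. Since $\sigma(p)/p$ is nonincreasing, this forces $\sigma(a)/a>1/2$, in which case $\Omega(g)\le1$ suffices. ∎

## D Proofs for Distribution-Dependent Estimation (Section 6)

### D.1 A Fixed Clipping Level

Fix $\tau>0$ with $n\mathbb P_\beta(W\ge\tau)\ge16k$. Consider steps 2 and 3 of Algorithm 1 at this level, with no sample discarded. The output is $\hat G\circ F^\circ$, where $\hat G$ is the winsorized version of $\tilde G$.

Put $q=k\ell$. Then $\mathbb Q(W\ge\tau)\ge16q$. Hence $16q\le1$, and $y=n\ell$ on $(0,16q)$.

Use §B.3 with $L=k/C_2$ and $s_0=\sqrt L\,\ell$. Choose $C_2\ge16$ large, and then $C_1$ so large that $L\ge\max\{1+\log_4n,\log(4n/\delta)\}$. Since $v(1)/s_0^2\le1/\ell\le n$, we have $J\le L$. By Lemma B.2(iii), with probability at least $1-2e^{-L}$,

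$$\|a\|_2\le12\|b\|_2\le\sqrt k/4 .$$

Work on this event. We have $s_1\le\sqrt k\,\ell/2$ and $s_J\le2\sqrt\ell$. Thus $|N(1)-1|\le b_Js_J\le1/2$, and $\lambda=q/N(1)\in[2q/3,2q]$.

Given $p$, let $j\ge1$ be the least index with $\check p\le x_j$. Then $s_j\le\max\{s_1,2\sqrt{\ell\check p}\}$. By Lemma B.2(i),

$$|\tilde G(p)-p|\le\tfrac12\sqrt{q\check p}\le\check p\qquad\text{whenever }\check p\ge q/4 .$$

In particular $\tilde G(q/4)\le q/2<\lambda$ and $\tilde G(4q)\ge3q>\lambda$. The symmetric bounds hold near $p=1$. So $\hat G$ is $0$ on $[0,q/4]$, is $1$ on $[1-q/4,1]$, and equals $\tilde G$ where $\check p\ge4q$. At the remaining points it equals either $\tilde G(p)$ or the endpoint of $[0,1]$ nearer to $p$. Hence $|\hat G(p)-p|\le\check p$ everywhere.

Set $\theta=\min\{1,\mathbb 1_{(0,16q)}+\vartheta\}$. We claim that $|\hat G(p)-p|\le\Theta(p)$ for all $p$.

- If $\check p\le8q$, then $\Theta(p)=\check p$, and the claim follows from the previous paragraph.
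- If $\check p>8q$, then $s_j^2\ge v(8q)=8k\ell^2$, so $j\ge2$. By (6), $\vartheta\le11/(4\sqrt8)<1$ on $I_j$. Hence $\theta\ge\vartheta$ on $I_j$, and (7) gives the claim.

Therefore $F_{-\theta}\le\hat F\le F_\theta$. By (6),

$$\int\theta^2/y\le\frac{16k}n+\frac{23k}{16n}\le\frac{18k}n .$$

Lemma B.1 and (3) now give

$$F_{\pm\theta}\in\mathcal N\big(F,\ \mathbb P_\beta(W>\tau)+9k/n\big).$$

### D.2 The Data-Driven Level (Proof of Theorem 6.1)

Neighborhoods increase with their radius, so it suffices to take $\epsilon=74k/n$. If $\mathbb P_\beta(W>0)\le\epsilon$, then $M(\epsilon)=1$ and $\mathcal N(F,\epsilon)$ contains every distribution. In that case take $F^\pm=\hat F$. This covers $n<64k$.

Otherwise, write $W_i=w(B_i)$ with independent uniform $B_i$. The algorithm selects $\tau=w(B_{(32k)})$, where $B_{(32k)}$ is the $32k$-th smallest value. Chernoff's bound gives $17k/n\le B_{(32k)}\le64k/n$, except with probability $2e^{-ck}\le\delta/2$. On this event, with $\tau$ held at its realized value,

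$$\mathbb P_\beta(W>\tau)\le64k/n,\qquad(n-1)\,\mathbb P_\beta(W\ge\tau)\ge16k.$$

The first inequality also implies $\tau>0$.

For each $i$, condition on $W_i$. Whenever the level $W_i$ is positive and satisfies the second inequality, apply §D.1 at that level to the other $n-1$ samples. By a union bound, all these conclusions hold except with probability $2ne^{-L}\le\delta/2$. One of them concerns the discarded sample. It encloses $\hat F$ between two members of the neighborhood of radius

$$64k/n+9k/(n-1)\le\epsilon .$$

Finally, monotonicity gives $\rho(F^+)\le\rho(\hat F)\le\rho(F^-)$, which proves the error bound. ∎
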